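# Bellman's Equation for Implementable Paths in Deterministic Discrete-Time Systems with Uncertain Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

De Cooman and Troffaes derived a Bellman equation for deterministic finite-horizon systems with uncertain additive gain from two hypotheses: the principle of optimality, and insensitivity to the omission of non-optimal paths. We prove a Bellman equation that needs neither. It holds for the *implementable* paths: those that an everywhere optimal feedback can follow, whatever starting states are added to the system. We assume compact gain sets and a regular optimality criterion. When gain sets are finite, regularity only means that an optimal gain stays optimal if competitors are deleted. Under these assumptions we determine the implementable paths exactly. We also show that all systems have an optimal feedback if and only if the criterion accepts the maximisers of some translation-invariant total preorder that attains its maxima on compact sets. If the sets of optimal gains are non-empty and closed, the principle of optimality alone forces such a preorder to exist. Without closedness, even the two earlier hypotheses together do not guarantee an optimal feedback.

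*Key words:* optimal control, dynamic programming, feedback, choice functions, imprecise probabilities, E-admissibility

## 1 Introduction to the Problem

In classical optimal control, dynamic programming [1] does two jobs. It finds the optimal paths by a backward recursion. It also delivers a feedback: one control for each state and time, optimal wherever the system starts. When gains are uncertain and paths need not be comparable, these two jobs come apart.

Suppose, for instance, that there are two possible states of the world, about which nothing is known. Write $\langle x,y\rangle$ for a gain of $x$ in the first and $y$ in the second, and call a path optimal if its gain is point-wise undominated. From a state $b$, three controls lead to the final state, with gains $\langle6,0\rangle$, $\langle2,2\rangle$ and $\langle0,6\rangle$. All three are optimal. Now add an earlier state $a$, with two controls that lead to $b$ and gain $\langle3,0\rangle$ and $\langle0,3\rangle$. A feedback that takes $\langle2,2\rangle$ at $b$ earns $\langle5,2\rangle$ or $\langle2,5\rangle$ from $a$. These are dominated by the attainable gains $\langle6,3\rangle$ and $\langle3,6\rangle$. So no optimal feedback can use this optimal control.

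De Cooman and Troffaes [2, Theorem 14] dealt with the first job. They showed that the optimal paths satisfy a Bellman equation if the optimality criterion obeys the principle of optimality and is insensitive to the omission of non-optimal paths. For the second job they suggest, after their Corollary 17, picking any maximal path from each state and applying its first control. In our example this allows $\langle2,2\rangle$ at $b$, so it need not produce optimal closed-loop paths.

For which criteria, then, does an optimal feedback always exist? Which paths can it follow, and do these paths obey a Bellman equation? Theorem 9 answers these questions for systems with compact gain sets and for all *regular* criteria. These include the four criteria of [2], two of which violate the principle of optimality.

- The implementable paths are exactly those that are best, up to a fixed tolerance, for a translation-invariant ranking compatible with the criterion.
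- They satisfy a Bellman equation, with neither hypothesis of [2].
- Either every state of every system has an implementable path, or none has. In the first case an optimal feedback comes from a recursion that stores one gain per state and time.
- If the sets of optimal gains are closed, a test on translates of single sets decides between the two cases. If they are also non-empty, the principle of optimality implies this test.

The closest earlier work is by Huntley and Troffaes [3], who give necessary and sufficient conditions on a choice function for backward induction to return all optimal paths of finite deterministic systems. Their result shows that the hypotheses of [2] cannot simply be deleted if one wants *all* optimal paths. They treat decision trees in [4]. In [5] they characterise subtree perfectness, which requires the criterion itself to come from a total preorder. We allow the criterion to be indecisive and look for a preorder inside it.

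For the Pareto order, Henig [6] gives conditions under which a maximal stationary policy exists. Feinstein et al. [7] observe that vector values chosen state by state need not be realised by one Markov policy. Benyamine et al. [8] characterise the existence of uniformly optimal policies when transitions are uncertain and the objective is real-valued. Our criteria need not come from any order or objective.

Our main tool, Theorem 4, extracts a linear order from the principle of optimality. Related representation results assume more. In bargaining theory, where scale covariance becomes translation invariance after taking logarithms, Peters and Vermeulen [9] assume Arrow's choice axiom, and [10] retains a weakened expansion axiom. De Bock and de Cooman [11] assume a rule for combining rejections. For finite subsets of $\mathbb Z^d$, Theorem 4 is closely related to Toom's erosion criterion for monotone cellular automata [12]. Its proof borrows the device of passing to a minimal object from topological dynamics [13].

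Section 2 introduces the criteria and proves Theorem 4. Section 3 proves the Bellman equation and applies it, and Section 4 gives examples. We first fix the notation, which is adapted from [2].

### 1.1 The System

Consider a system $x_{k+1}=f(x_k,u_k,k)$ with final time $N$ and constraints on its states and controls. The state and control spaces are arbitrary sets. A *node* is a pair $s=(x,k)$ from which time $N$ can be reached without violating the constraints. It is *final* if $k=N$. A control $u$ is *available* at a non-final node $s$ if it is admissible and leads to another node, written $f(s,u)$. The available controls may vary with the state, since an unwanted control can be sent to an inadmissible state.

An *extension* of a system is obtained by moving the time origin back, if desired, and adding new nodes. The old nodes keep exactly their controls, successors and gains. New nodes may lead to old ones.

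### 1.2 Paths and Feedback

We write $\mathcal U(s)$ for the set of admissible paths from $s$ to time $N$, and $\mathcal U(s)_\ell$ for the set of their initial parts up to time $\ell$. The end node of $\pi\in\mathcal U(s)_\ell$ is $\pi_\ell$, and $\oplus$ denotes concatenation.

A *feedback* selects an available control at each non-final node, and so determines a *closed-loop path* from every node. It *follows* $\pi\in\mathcal U(s)$ if its closed-loop path from $s$ is $\pi$.

### 1.3 The Gain Function

Let $\mathcal L$ be the space of *gambles*, or bounded real-valued maps on a non-empty set $\Omega$. Using $u$ at $s$ yields a gamble $g(s,u)$, and ending in a final node $s$ yields a gamble $h(s)$. Gains add along paths, and $\mathcal J(s)$ is the set of gains of the paths in $\mathcal U(s)$.

A *linear prevision* is an additive map $P\colon\mathcal L\to\mathbb R$ with $\inf X\le P(X)\le\sup X$; such a map is linear. A *coherent lower prevision* $\underline P$ is the lower envelope of the non-empty set $\mathcal M(\underline P)$ of linear previsions that dominate it, and $\overline P(X)=-\underline P(-X)$. See [14].

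Fix any topology on $\mathcal L$ that makes it a topological group under addition and makes all linear previsions continuous. The evaluations $X\mapsto X(\omega)$ are then continuous, so the topology is Hausdorff. The supremum-norm topology used in [2] qualifies, as do the weak and the discrete topologies.

Let $\mathcal K$ be the collection of non-empty compact subsets of $\mathcal L$. It is closed under finite unions and under sums $A+B=\{X+Y\colon X\in A,\ Y\in B\}$. A system is *compact* if $\mathcal J(s)\in\mathcal K$ for all nodes $s$. In the discrete topology this means that its gain sets are finite.

## 2 Optimality Criteria

### 2.1 Regular Criteria

A *criterion* assigns to each $A\in\mathcal K$ a possibly empty subset $\operatorname{opt}(A)$. A path from $s$ is *optimal* if its gain lies in $\operatorname{opt}(\mathcal J(s))$. A feedback is *optimal* if all its closed-loop paths are. We apply operators on sets of gambles to sets of paths through their gains.

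**Definition 1** *A criterion*

- *satisfies* contraction *[15] if $\operatorname{opt}(A)\cap B\subseteq\operatorname{opt}(B)$ for all $B\subseteq A$ in $\mathcal K$;*
- *is* closed *if every $\operatorname{opt}(A)$ is closed;*
- *is* finitary *if $X\in A$ belongs to $\operatorname{opt}(A)$ whenever $X\in\operatorname{opt}(F)$ for all finite $F$ with $X\in F\subseteq A$;*
- *is* scalable *if $2\operatorname{opt}(F)\subseteq\operatorname{opt}(2F)$ for all finite $F\in\mathcal K$.*

*It is* regular *if it satisfies contraction and is either closed, or both finitary and scalable.*

In the discrete topology, regularity is just contraction.

The four criteria of [2] all discard point-wise dominated gambles. In addition, $X$ is discarded from $A$

- by *$\underline P$-maximality*, if $\underline P(Y-X)>0$ for some $Y\in A$;
- by *$\underline P$-maximinity*, if $\underline P(Y)>\underline P(X)$ for some $Y\in A$;
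- by *interval dominance*, if $\underline P(Y)>\overline P(X)$ for some $Y\in A$;
- by *$\mathcal M$-maximality*, if $X$ maximises no $P\in\mathcal M$ on $A$, where $\mathcal M$ is a non-empty weak\* compact set of linear previsions.

All four satisfy contraction and are scalable. The first three rest on pairwise comparisons, so they are finitary. So is the fourth, by the finite intersection property of the closed sets $\{P\in\mathcal M\colon P(X)\ge P(Y)\}$, $Y\in A$. Hence all four are regular.

The *principle of optimality* says that tails of optimal paths are optimal. We use the following reformulation; compare [3].

**Lemma 2** *The principle of optimality holds in all compact systems if and only if, for all $A,B\in\mathcal K$ and $Z\in\mathcal L$,*

$$Z+B\subseteq A,\quad X\in B,\quad Z+X\in\operatorname{opt}(A)\quad\Longrightarrow\quad X\in\operatorname{opt}(B).\tag{1}$$

**PROOF.** If $\pi\in\mathcal U(s)_\ell$ has gain $Z$, then $Z+\mathcal J(\pi_\ell)\subseteq\mathcal J(s)$, so (1) suffices. Conversely, take a two-step system whose initial node has two controls. One gains $Z$ and leads to a node with gain set $B$. The other gains $0$ and leads to a node with gain set $A$. The initial node has gain set $A$, and the principle gives (1). ∎

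Condition (1) implies contraction, as well as $\operatorname{opt}(Z+A)=Z+\operatorname{opt}(A)$.

### 2.2 Rankings and Rules

**Definition 3** *A* ranking *is a total preorder $\succeq$ on $\mathcal L$ such that $X\succeq Y$ implies $X+Z\succeq Y+Z$, and such that every $A\in\mathcal K$ has a greatest element. A* rule *is a pair $r=(\succeq,E)$ of a ranking and a* tolerance *$E\succeq0$. For any $A\subseteq\mathcal L$ put*

$$\operatorname{opt}_r(A)=\{X\in A\colon X+E\succeq Y\text{ for all }Y\in A\}.$$

*The rule* refines *a criterion $\operatorname{opt}$ if $\operatorname{opt}_r(A)\subseteq\operatorname{opt}(A)$ for all $A\in\mathcal K$. A ranking refines $\operatorname{opt}$ if $(\succeq,0)$ does. Finally,*

$$\operatorname{opt}^\circ(A)=\bigcup\{\operatorname{opt}_r(A)\colon r\text{ refines }\operatorname{opt}\}.$$

Rules are semiorders in the sense of Luce [16], and every $\operatorname{opt}_r$ satisfies (1). If $(\succeq,E)$ refines a criterion, so does $\succeq$. We write $\succ$ for the strict part of $\succeq$. If $r$ refines $\operatorname{opt}$, then

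$$X\notin\operatorname{opt}(\{X,Y\})\quad\Longrightarrow\quad Y\succ X+E.\tag{2}$$

Comparing gambles by a linear prevision $P$ gives a ranking. We can break its ties by well-ordering $\Omega$ and comparing two gambles at the first point where they differ. The resulting linear order $\succeq_P$ is also a ranking. Indeed, maximising first $P$ and then the evaluations in turn over $A\in\mathcal K$ produces a chain of non-empty compact sets, and a point of their intersection is greatest in $A$.

### 2.3 Finding a Ranking Inside a Criterion

Condition (1) involves no comparison between gambles. It nevertheless produces a linear order.

**Theorem 4** *Every closed criterion $C$ that has non-empty values and satisfies (1) is refined by an antisymmetric ranking.*

**PROOF.** Let $\mathcal C$ be the set of closed criteria that have non-empty values, satisfy (1) and are included in $C$. Order it by inclusion of values. By compactness, the intersection of a chain in $\mathcal C$ is again in $\mathcal C$. Zorn's lemma therefore gives a minimal $D\in\mathcal C$. We use its minimality three times.

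First, fix $T\in\mathcal K$ and put

$$D'(A)=\{X\in A\colon X+Y\in D(A+T)\text{ for some }Y\in T\}.$$

This set is non-empty, and it is compact because it equals $A\cap(D(A+T)-T)$. Since $Y+A\subseteq A+T$, Condition (1) gives $D'(A)\subseteq D(A)$. Since $Z+B\subseteq A$ implies $Z+(B+T)\subseteq A+T$, the criterion $D'$ inherits (1) from $D$. Hence $D'=D$.

Secondly, fix $A\in\mathcal K$ and $X\in D(A)$, and put

$$D''(T)=\{Y\in T\colon X+Y\in D(A+T)\}.$$

This set is non-empty for every $T\in\mathcal K$, by the first step, and it is closed. As before, $D''$ is included in $D$ and inherits (1). Hence $D''=D$, which means that

$$D(A)+D(T)\subseteq D(A+T)\quad\text{for all }A,T\in\mathcal K.$$

Now let $B\subseteq A$ in $\mathcal K$, and suppose that $Y\in D(A)\cap B$. For any $X\in D(B)$ we have $Y+X\in D(A+B)$. Since $Y+A\subseteq A+B$ and $X\in A$, Condition (1) gives $X\in D(A)$. Together with contraction, this shows that

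$$D(B)=D(A)\cap B\quad\text{whenever }B\subseteq A\text{ and }D(A)\cap B\neq\emptyset.\tag{3}$$

Thirdly, fix $\omega\in\Omega$, and let $D_\omega(A)$ be the non-empty closed set of maximisers of $X(\omega)$ over $D(A)$. Suppose that $Z+B\subseteq A$, $X\in B$ and $Z+X\in D_\omega(A)$. Then $X\in D(B)$, and (3) gives $Z+D(B)=D(Z+B)\subseteq D(A)$. It follows that $X\in D_\omega(B)$. So $D_\omega$ satisfies (1), and $D_\omega=D$. As $\omega$ was arbitrary, every $D(A)$ is a singleton.

Define $X\succeq Y$ if $D(\{X,Y\})=\{X\}$. This relation is total, antisymmetric and translation invariant. By contraction, the element of $D(A)$ is $\succeq$ every element of $A$. If $X\succeq Y\succeq Z$ are distinct, the element of $D(\{X,Y,Z\})$ can therefore only be $X$, whence $X\succeq Z$. So $\succeq$ is a ranking, and its greatest element in $A$ lies in $D(A)\subseteq C(A)$. ∎

## 3 Dynamic Programming

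### 3.1 Implementable Paths

In the opening example, an optimal control at $b$ became unusable once the state $a$ was added. We single out the paths to which this cannot happen.

**Definition 5** *A path in a compact system is* implementable *if every compact extension of the system has an optimal feedback that follows it. The set of implementable paths from $s$ is denoted by $\mathcal I(s)$.*

We first show that rules produce implementable paths.

**Lemma 6** *Let $r=(\succeq,E)$ refine a criterion $\operatorname{opt}$, and consider a compact system.*

(i) *One can define $V(s)=h(s)$ at final nodes and, at the other nodes,*

$$V(s)=\text{a }\succeq\text{-greatest element of }\{g(s,u)+V(f(s,u))\colon u\text{ available at }s\}.\tag{4}$$

*Any feedback that selects at each $s$ a control yielding $V(s)$ is optimal.*

(ii) *Every path from $s$ with gain in $\operatorname{opt}_r(\mathcal J(s))$ is implementable.*

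**PROOF.** We show by backward induction that $V(s)$ exists and is greatest in $\mathcal J(s)$. Each element of $\mathcal J(s)$ has the form $g(s,u)+Y$ with $Y\in\mathcal J(f(s,u))$. It is therefore ranked no higher than $g(s,u)+V(f(s,u))\in\mathcal J(s)$. Since $\mathcal J(s)$ has a greatest element, so has the set in (4), and $V(s)$ is greatest in $\mathcal J(s)$. The closed-loop gain from $s$ is $V(s)$, which proves (i).

Let $\pi$ be a path as in (ii), and take any compact extension. Construct $V$ and a feedback for it as in (i), and change this feedback at the nodes of $\pi$ so that it follows $\pi$. Let $v(t)$ be the new closed-loop gain from $t$. We claim that $v(t)+E\succeq V(t)$ for all $t$. On $\pi$ this holds because $\operatorname{opt}_r$ satisfies (1), and at final nodes it is clear. At any other node, with selected control $u$, backward induction gives

$$v(t)+E=g(t,u)+v(f(t,u))+E\succeq g(t,u)+V(f(t,u))=V(t).$$

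Hence $v(t)\in\operatorname{opt}_r(\mathcal J(t))\subseteq\operatorname{opt}(\mathcal J(t))$. ∎

For the converse we must construct a rule. The next lemma does so for closed criteria.

**Lemma 7** *Let $\operatorname{opt}$ be closed and satisfy contraction, and let $X\in A\in\mathcal K$. If*

$$C(T)=\{Y\in T\colon Z+Y+X\in\operatorname{opt}(Z+T+A)\text{ for all }Z\in\mathcal L\}$$

*is non-empty for every $T\in\mathcal K$, then $X\in\operatorname{opt}^\circ(A)$.*

**PROOF.** The criterion $C$ is closed. To verify (1), let $W+B\subseteq T$, $Y\in B$ and $W+Y\in C(T)$. For any $Z$ we then have $Z+Y+X\in\operatorname{opt}(Z-W+T+A)$. The set $Z-W+T+A$ includes $Z+B+A$, so contraction gives $Y\in C(B)$.

By Theorem 4, some ranking $\succeq$ refines $C$. Let $X^*$ be greatest in $A$, and put $E=X^*-X$ and $r=(\succeq,E)$. Then $X\in\operatorname{opt}_r(A)$, and it remains to show that $r$ refines $\operatorname{opt}$.

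Let $B\in\mathcal K$ and $Y\in\operatorname{opt}_r(B)$. Then $0$ is greatest in the compact set $T=\{0\}\cup(B-Y-E)$, so $0\in C(T)$. Taking $Z=Y-X$ gives $Y\in\operatorname{opt}(Y-X+T+A)$. The set $Y-X+T+A$ includes

$$Y-X+(B-Y-E)+X^*=B.$$

By contraction, $Y\in\operatorname{opt}(B)$. ∎

**Lemma 8** *Let $\operatorname{opt}$ be regular. The gain of any implementable path from $s$ lies in $\operatorname{opt}^\circ(\mathcal J(s))$.*

**PROOF.** Let $X$ be the gain of the path, and put $A=\mathcal J(s)$. We add three layers of nodes, respectively one, two and three time steps before $s$.

The first layer has a node $a_T$ for each $T\in\mathcal K$. For each $Y\in T$, this node has a control that gains $Y$ and leads to $s$. The second and third layers have a node for each non-empty finite set of pairs $(Z,a)$, where $Z\in\mathcal L$ and $a$ belongs to the preceding layer. For each of its pairs, such a node has a control that gains $Z$ and leads to $a$.

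This extension is compact, so it has an optimal feedback that follows the given path. Let $Y_T\in T$ be the gain of the control selected at $a_T$, and put

$$A_T=T+A-Y_T-X.$$

Observe that $0\in A_T$. We claim that for every finite $S\neq\emptyset$ and all $T_1,\dots,T_n\in\mathcal K$, $n\ge1$, there is some $W\in S$ such that

$$Z+W\in\operatorname{opt}\Bigl(Z+S+\bigcup_{i=1}^nA_{T_i}\Bigr)\quad\text{for all }Z\in\mathcal L.\tag{5}$$

Consider the second-layer node $b$ given by the pairs $(W-Y_{T_i}-X,a_{T_i})$, for $W\in S$ and $1\le i\le n$. Its gain set is $S+\bigcup_iA_{T_i}$. The closed-loop gain from $a_{T_i}$ is $Y_{T_i}+X$, so the closed-loop gain from $b$ is some $W\in S$. Optimality at the third-layer node given by the single pair $(Z,b)$ is exactly (5).

*Suppose that $\operatorname{opt}$ is closed.* Take $S=\{0\}$ and $n=1$ in (5), and replace $Z$ by $Z+Y_T+X$. This shows that $Y_T$ belongs to the set $C(T)$ of Lemma 7, which gives the result.

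*Suppose that $\operatorname{opt}$ is finitary and scalable.* Put $G=\bigcup_{T\in\mathcal K}A_T$. For finite $S\neq\emptyset$, let $C(S)$ consist of those $W\in S$ for which

$$Z+W\in\operatorname{opt}(Z+F)\quad\text{for all }Z\in\mathcal L\text{ and all finite }F\text{ with }W\in F\subseteq S+G.$$

If $C(S)$ were empty, each $W\in S$ would fail for some $Z_W$ and $F_W$. The finitely many sets $F_W$ lie in a single set $S+\bigcup_{i=1}^nA_{T_i}$, and (5) with contraction gives a contradiction. So $C(S)\neq\emptyset$. Moreover $C$ satisfies (1), because its definition is translation invariant and imposes fewer conditions when $S$ shrinks.

Theorem 4, applied in the discrete topology, now gives a translation-invariant linear order $\trianglerighteq$ whose greatest element in each finite $S\neq\emptyset$ lies in $C(S)$. Let

$$H=\{Y\in\mathcal L\colon Y'\trianglerighteq Y\text{ for some }Y'\in G\}.$$

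Then

$$Z\in\operatorname{opt}(Z+F)\quad\text{for all }Z\in\mathcal L\text{ and all finite }F\text{ with }0\in F\subseteq H.\tag{6}$$

To see this, choose for each $Y\in F$ some $Y'\in G$ with $Y'\trianglerighteq Y$, and let $S$ consist of $0$ and the differences $Y-Y'$. Then $0$ is greatest in $S$, so $0\in C(S)$, and $F\subseteq S+G$.

Next, let $Y_1\trianglerighteq Y_2$ be elements of $H$. If $(Y_1+Y_2)/2\triangleright Y_1$, doubling would give $Y_2\triangleright Y_1$. So $Y_1\trianglerighteq(Y_1+Y_2)/2$, and this midpoint lies in $H$. Hence $H+H\subseteq2H$, and $H\subseteq2H$ because $0\in H$. The increasing union

$$K=\bigcup_{m\ge0}2^mH$$

is therefore closed under addition. It contains every $Y$ with $0\trianglerighteq Y$, so $K\cup(-K)=\mathcal L$.

Define $Y_1\succeq Y_2$ if $Y_2-Y_1\in K$. This is a translation-invariant total preorder. It is a ranking, because $T-Y_T\subseteq A_T\subseteq K$ makes $Y_T$ greatest in $T$. Similarly, $A-X=A_{\{0\}}\subseteq K$ makes $X$ greatest in $A$.

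Finally, let $Y$ be greatest in some $B\in\mathcal K$, and let $F$ be finite with $Y\in F\subseteq B$. Then $2^{-m}(F-Y)\subseteq H$ for some $m$. By (6), $2^{-m}Y\in\operatorname{opt}(2^{-m}F)$, and scalability gives $Y\in\operatorname{opt}(F)$. Since $\operatorname{opt}$ is finitary, $Y\in\operatorname{opt}(B)$. Thus $\succeq$ refines $\operatorname{opt}$. ∎

We can now state the main result.

**Theorem 9 (Bellman Equation)** *Let $\operatorname{opt}$ be a regular criterion.*

(i) *At every node $s$ of every compact system, $\mathcal I(s)=\operatorname{opt}^\circ(\mathcal U(s))$.*

(ii) *For every such node $s=(x,k)$ and all $k\le\ell\le N$,*

$$\mathcal I(s)=\operatorname{opt}^\circ\Bigl(\bigcup_{\pi\in\mathcal U(s)_\ell}\pi\oplus\mathcal I(\pi_\ell)\Bigr).\tag{7}$$

(iii) *Every compact system has an optimal feedback if and only if some ranking refines $\operatorname{opt}$. In that case every $\mathcal I(s)$ is non-empty, and the recursion (4) for this one ranking yields an optimal feedback in all compact systems. Otherwise every $\mathcal I(s)$ is empty.*

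(iv) *If $\operatorname{opt}$ is closed, the conditions in (iii) hold if and only if, for all $A\in\mathcal K$ and all $Z_1,\dots,Z_n\in\mathcal L$, there is some $X\in A$ such that*

$$Z_i+X\in\operatorname{opt}(Z_i+A)\quad\text{for }i=1,\dots,n.\tag{8}$$

**PROOF.** Lemmas 6(ii) and 8 give (i).

For (ii), let $\mathcal V$ be the union in (7), and let $r$ refine $\operatorname{opt}$. Tails of paths in $\operatorname{opt}_r(\mathcal U(s))$ are $r$-optimal, and hence implementable. So $\operatorname{opt}_r(\mathcal U(s))\subseteq\mathcal V\subseteq\mathcal U(s)$. In particular, $\mathcal V$ contains a path whose gain is greatest in $\mathcal J(s)$. Membership of both $\operatorname{opt}_r(\mathcal V)$ and $\operatorname{opt}_r(\mathcal U(s))$ is decided by comparison with that gain, so these two sets coincide. Take the union over $r$ and use (i).

For (iii), suppose that every compact system has an optimal feedback. In a system consisting of one final node, the only path is then implementable, since every feedback in every extension follows it. By (i), some rule refines $\operatorname{opt}$, and hence so does its ranking. The other assertions follow from Lemma 6 and (i).

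For (iv), if a ranking refines $\operatorname{opt}$, any greatest element of $A$ satisfies (8). Conversely, assume (8) and let $T\in\mathcal K$. The closed subsets $\operatorname{opt}(Z+T)-Z$ of $T$, for $Z\in\mathcal L$, have the finite intersection property, so their intersection is non-empty. Lemma 7, with $A=\{0\}$ and $X=0$, gives a rule that refines $\operatorname{opt}$. ∎

### 3.2 The Principle of Optimality

For the existence of an optimal feedback, insensitivity can now be dropped in three situations.

**Corollary 10** *Let $\operatorname{opt}$ have non-empty values and satisfy the principle of optimality in all compact systems. A compact system has an optimal feedback if at least one of the following holds:*

(i) *the criterion is closed;*

(ii) *the gain sets of the system are finite;*

(iii) *the system has finitely many nodes.*

**PROOF.** By Lemma 2, the criterion satisfies contraction and (8). So Theorem 9 gives (i). Applied in the discrete topology, it gives (ii).

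For (iii), choose a path $\pi^s\in\mathcal U(s)$ for each node $s$, such that the sum of their gains lies in $\operatorname{opt}\bigl(\sum_s\mathcal J(s)\bigr)$. Let the feedback select at $s$ the first control of $\pi^s$.

Fix a node $s_0$, and let $s_0,s_1,\dots,s_m$ be the nodes of its closed-loop path. For $j=1,\dots,m$ in turn, exchange the tail from $s_j$ of the path currently assigned to $s_0$ with the path $\pi^{s_j}$. This is possible: before the $j$th exchange, the former path agrees with $\pi^{s_{j-1}}$ from $s_{j-1}$ onwards, and so passes through $s_j$.

Exchanges preserve the sum of the gains, and in the end $s_0$ is assigned its closed-loop path. Apply (1), with $Z$ the total gain then assigned to the other nodes. It shows that this path is optimal. ∎

### 3.3 E-Admissibility

No probabilities have been assumed so far. They appear once the criterion prefers a sure gain to nothing.

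**Lemma 11** *Let $r=(\succeq,E)$ be a rule such that $W\succ E$ whenever $\inf W>0$. There is a linear prevision $P$ with $P(E)=0$ such that $X\succeq Y$ implies $P(X)\ge P(Y)$. In particular, every element of $\operatorname{opt}_r(A)$ maximises $P$ on $A$.*

**PROOF.** Put $P(W)=\sup\{c\in\mathbb R\colon W\succeq c\}$. By hypothesis, $\succeq$ orders the constants strictly in the usual way, and $\inf W\le P(W)\le\sup W$. Moreover, $W\succ c$ if $c<P(W)$, and $c\succ W$ if $c>P(W)$. Adding such inequalities shows that $P$ is additive, so it is a linear prevision. It preserves $\succeq$ by definition. Finally, $\epsilon\succ E\succeq0$ for all $\epsilon>0$, so $P(E)=0$. ∎

A path is *E-admissible* [17] for a set of linear previsions if it maximises the expected gain under at least one of them.

**Theorem 12** *Let $\operatorname{opt}$ be regular, and assume that*

(a) *$0\notin\operatorname{opt}(\{0,W\})$ whenever $\inf W>0$;*

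(b) *$X\in A\in\mathcal K$ belongs to $\operatorname{opt}(A)$ whenever $X\in\operatorname{opt}(\{X\}\cup(A-\epsilon))$ for all $\epsilon>0$.*

*Let $\mathcal M_{\operatorname{opt}}$ be the set of linear previsions whose maximisers on every $A\in\mathcal K$ all lie in $\operatorname{opt}(A)$. Then a path in a compact system is implementable if and only if it is E-admissible for $\mathcal M_{\operatorname{opt}}$.*

**PROOF.** Ranking by any $P\in\mathcal M_{\operatorname{opt}}$ refines $\operatorname{opt}$, so E-admissible paths are implementable.

Conversely, let $r$ refine $\operatorname{opt}$. By (a) and (2), Lemma 11 applies and gives some $P$. By Theorem 9(i), it suffices to show that $P\in\mathcal M_{\operatorname{opt}}$. If $X$ maximises $P$ on $A\in\mathcal K$, then $X\succ Y-\epsilon$ for all $Y\in A$ and $\epsilon>0$. So $X\in\operatorname{opt}(\{X\}\cup(A-\epsilon))$, and (b) gives $X\in\operatorname{opt}(A)$. ∎

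Among the criteria covered by Theorem 12, E-admissibility is therefore characterised by the property that all optimal paths are implementable. The axiomatisations in [18,19] use a convexity or mixing axiom for this purpose.

As an illustration, take $\underline P$-maximality without its point-wise clause. It is regular and satisfies (a) and (b). Clearly $\mathcal M(\underline P)\subseteq\mathcal M_{\operatorname{opt}}$. If $P\in\mathcal M_{\operatorname{opt}}$, then $0$ is optimal in $\{0,W-P(W)\}$, so $\underline P(W)\le P(W)$ for all $W$. The implementable paths are thus exactly those that are E-admissible for $\mathcal M(\underline P)$.

### 3.4 $\underline P$-Maximality, $\mathcal M$-Maximality and Interval Dominance

We return to the criteria as defined in [2], point-wise clause included.

**Proposition 13** *In every compact system, $\underline P$-maximality, $\mathcal M(\underline P)$-maximality and interval dominance have the same implementable paths. For any $P\in\mathcal M(\underline P)$, the recursion (4) for $\succeq_P$ gives a feedback that is optimal for all three.*

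**PROOF.** An $\mathcal M(\underline P)$-maximal gamble is $\underline P$-maximal, and a $\underline P$-maximal gamble survives interval dominance. Since $\succeq_P$ refines $\mathcal M(\underline P)$-maximality, the second claim follows from Lemma 6.

For the first claim, it suffices to show that a rule $r=(\succeq,E)$ refining interval dominance also refines $\mathcal M(\underline P)$-maximality. By (2), $W\succ E$ if $\underline P(W)>0$, and also if $W\ge0$ and $W\ne0$. Let $Q$ be the prevision given by Lemma 11. For $c<\underline P(W)$ we have $W-c\succ E$, so $Q(W)\ge c$. Hence $Q\in\mathcal M(\underline P)$. Each element of $\operatorname{opt}_r(A)$ maximises $Q$ on $A$. It is also point-wise undominated, because $Y\ge X$ and $Y\neq X$ imply $Y\succ X+E$. ∎

The rankings $\succeq_P$ also extend the Bellman equation of [2] for the *full* sets of optimal paths, from norm-compact to weakly compact gain sets. The argument is a familiar one in vector optimisation [20].

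**Proposition 14** *For $\underline P$-maximality and for $\mathcal M$-maximality, every system with weakly compact gain sets satisfies*

$$\operatorname{opt}(\mathcal U(s))=\operatorname{opt}\Bigl(\bigcup_{\pi\in\mathcal U(s)_\ell}\pi\oplus\operatorname{opt}(\mathcal U(\pi_\ell))\Bigr)\tag{9}$$

*for all nodes $s=(x,k)$ and all $k\le\ell\le N$.*

**PROOF.** Use the weak topology. Write $Y>_{\underline P}X$ if $\underline P(Y-X)>0$, or if $Y\ge X$ and $Y\neq X$. Fix $P\in\mathcal M(\underline P)$, so that $Y>_{\underline P}X$ implies $Y\succ_PX$. Let $X$ be non-maximal in $A\in\mathcal K$. We find a maximal $Y\in A$ with $Y>_{\underline P}X$.

If $\underline P(U-X)>0$ for some $U\in A$, put $B=\{W\in A\colon\underline P(W-U)\ge0\}$. Otherwise put $B=\{W\in A\colon W\ge X\}$. In both cases $B$ is non-empty and is cut out of $A$ by closed half-spaces, so it has a $\succeq_P$-greatest element $Y$.

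Any $W\in A$ with $W>_{\underline P}Y$ would lie in $B$. In the first case this follows from $\underline P(W-Y)\ge0$ and super-additivity. In the second, $\underline P(W-Y)>0$ would give $\underline P(W-X)>0$, which is excluded, so $W\ge Y$. As $Y$ is greatest in $B$, it is therefore maximal in $A$. Hence $Y\ne X$, and $Y\in B$ gives $Y>_{\underline P}X$.

Tails of maximal paths are maximal, so the union in (9) contains all maximal paths. By the above, every non-maximal path is dominated by one of them. This proves (9) for $\underline P$-maximality.

For $\mathcal M$-maximality, the union in (9) contains all $P$-maximal paths, for each $P\in\mathcal M$. By the same domination property, these are exactly the paths that are $P$-maximal in that union. Taking the union over $P$ gives (9). ∎

### 3.5 $\underline P$-Maximinity

A counterexample in [2] shows that maximinity can violate the principle of optimality. Optimal feedback itself fails in some system for every non-linear model, and for many other criteria too.

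**Proposition 15** *Let $\Phi\colon\mathcal L\to\mathbb R$ satisfy $\inf W\le\Phi(W)\le\sup W$, and let $\operatorname{opt}$ be a regular criterion that selects only maximisers of $\Phi$. If some path in some compact system is implementable, then $\Phi$ is a linear prevision. In particular, all compact systems have a $\underline P$-maximin feedback if and only if $\underline P$ is linear.*

**PROOF.** By Theorem 9, some rule $(\succeq,E)$ refines $\operatorname{opt}$. By (2), $\Phi(Y)>\Phi(X)$ implies $Y\succ X+E$. So Lemma 11 applies and gives a prevision $P$. Comparing $W$ with constants below and above $\Phi(W)$ shows that $P(W)=\Phi(W)$. If $\underline P$ is linear, maximinity coincides with maximality, and Proposition 13 applies. ∎

## 4 Three Examples

The first two examples show that, given the principle of optimality, insensitivity is neither necessary nor sufficient for an optimal feedback to exist. The third shows that contraction cannot be removed from Theorem 9.

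**Example 16** Use the norm topology, and discard $X$ if some competitor $Y$ has $\underline P(Y-X)>0$ and $\sup|Y-X|<2$. This local form of maximality is closed, has non-empty values and satisfies (1).

For constant gambles, $\operatorname{opt}(\{0,1,2\})=\{2\}$ but $\operatorname{opt}(\{0,2\})=\{0,2\}$. So (9) fails at a node that leads, with zero gain, to two nodes with gain sets $\{0\}$ and $\{1,2\}$. Theorem 9 still applies.

Moreover, if $(\succeq,E)$ refines this criterion and $\underline P(W)>0$, then $W/n\succ E\succeq0$ for large $n$, whence $W\succ E$. The refining rules are thus those of $\underline P$-maximality without its point-wise clause. By Section 3.3, the implementable paths are the E-admissible ones for $\mathcal M(\underline P)$.

**Example 17** Let $\Omega=\{1,2\}$ and use the norm topology. For $0<p<1$ and non-empty bounded $A$, put

$$P_p(X)=pX(1)+(1-p)X(2),\qquad\sigma_A(p)=\sup_{X\in A}P_p(X).$$

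Call $X\in A$ optimal if, for some $p$, the function $\sigma_A$ is differentiable at $p$ and $P_p(X)=\sigma_A(p)$. Then $\sigma_A'(p)=X(1)-X(2)$, so $X$ is the only maximiser of $P_p$ on $A$.

The convex function $\sigma_A$ is differentiable on a dense set, so compact sets have optimal elements. The criterion is translation invariant. If $X\in B\subseteq A$, then $\sigma_B$ lies between $p\mapsto P_p(X)$ and $\sigma_A$. This gives contraction, and hence (1).

If $A$ is compact and $\operatorname{opt}(A)\subseteq B\subseteq A$, then $\sigma_B=\sigma_A$ on a dense set, and so everywhere. Hence $\operatorname{opt}(B)=\operatorname{opt}(A)$, which is insensitivity. Both hypotheses of [2, Theorem 14] therefore hold in every compact system.

Now let a node $b$ have controls $u\in[0,1]$, which end the process with gain $G_u=\langle2u-u^2,1-u^2\rangle$. Since

$$P_p(G_u)=1-p+p^2-(u-p)^2,$$

the only maximiser of $P_p$ is $G_p$. For each $y\in[0,1]$, add a node $a_y$ with two controls that lead to $b$, with gains $0$ and $D_y=\langle1-y,-y\rangle$.

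Suppose that a feedback selects $u$ at $b$. Its gain from $a_u$ is $G_u$ or $G_u+D_u$. This can maximise $P_p$ only if $p=u$. But $P_u(D_u)=0$, so these two distinct gambles are then both maximisers, and neither is optimal. This compact system has no optimal feedback. So the alternatives in Corollary 10 cannot all be dropped.

**Example 18** Let $\Omega$ be a singleton, and use the discrete topology on $\mathcal L=\mathbb R$. Say that $X$ *beats* $Y$ if $X-Y\in(0,1]\cup(-\infty,-1)$. Of two distinct numbers, exactly one beats the other. Let $\operatorname{opt}(A)$ be the top cycle of $A$: the non-empty set of elements from which all others can be reached by a chain of wins within $A$.

This criterion is translation invariant. If $B\subseteq A$ meets $\operatorname{opt}(A)$, then $\operatorname{opt}(B)\subseteq\operatorname{opt}(A)$. By backward induction, a feedback is therefore optimal if it always selects the first control of some optimal path. Yet no ranking refines the criterion, since it would satisfy $2\succ1\succ0\succ2$.

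## 5 Conclusion

For regular criteria and compact gain sets, the implementable paths always satisfy a Bellman equation. They exist exactly when a ranking refines the criterion, and this is also the exact condition for every system to have an optimal feedback. For closed criteria with non-empty values, the principle of optimality supplies the ranking.

Equation (7) returns the implementable paths, which may be fewer than the optimal ones. Our hypotheses concern the criterion on all compact sets, and not just on those of one system. The ranking in Theorem 4 comes from Zorn's lemma, although Proposition 13 identifies suitable rankings for the usual criteria.

We do not know whether parts (i)–(iii) of Theorem 9 hold under contraction alone, or whether part (iv) extends to all finitary scalable criteria. Dynamics that depend on the state of the world are not covered.
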